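# Reduced form equivalence in voting with correlated types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study voting between two alternatives when an agent's only private information is her preferred alternative. With independent types, every ordinally Bayesian incentive compatible random voting rule has the same interim allocation probabilities as some strategy-proof rule. We determine the correlated priors for which this remains true. For symmetric rules and exchangeable priors, it is true exactly when the electorate is a random shuffle of *two blocs* of independent voters, or of independent and identically distributed *couples*. For unrestricted rules and full-support priors, it is true exactly when the electorate splits into mutually independent singles and couples. Under full support, we also solve every intermediate case in which the prior and the rules are symmetric within given groups. For symmetric rules and conditionally i.i.d. types, the equivalence fails by a margin that does not vanish in large electorates, unless the types are independent.

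## 1. Introduction

Bayesian incentive constraints are weaker than dominant strategy constraints, but they often permit the same interim outcomes. Manelli and Vincent (2010) showed this for auctions, and Gershkov, Goeree, Kushnir, Moldovanu and Shi (2013) for social choice with one-dimensional types. Both results assume independent types.

Lang and Mishra (2022) study symmetric voting between two alternatives, $a$ and $b$. They describe the interim allocation probabilities, or *reduced forms*, of strategy-proof rules under every exchangeable prior. They observe that, under independence, the same description applies to ordinally Bayesian incentive compatible (OBIC) rules. Their description allows for correlation, and the observation does not. So we ask: *under which priors is every OBIC voting rule reduced form equivalent to a strategy-proof rule?*

We first answer this in their model, where rules are symmetric and the prior is exchangeable. Exactly two families of priors qualify (Theorem 1). In a *two-bloc* prior, the agents are secretly divided into two blocs of fixed sizes. Their types are then drawn independently, with one probability of preferring $a$ for each bloc. In a *couples* prior, the agents are secretly paired. The pairs are i.i.d., and the correlation within a pair is arbitrary.

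We then divide the electorate into publicly known groups and require symmetry only within groups. For every such division, we classify the full-support priors under which equivalence holds (Theorem 2). Only one new building block appears: two groups of equal size whose members are matched into i.i.d. pairs. Groups of size one give the answer for unrestricted voting rules. Under full support, equivalence holds if and only if the electorate consists of mutually independent singles and couples (Corollary 2).

Two further results concern symmetric rules. If both rules must be unanimous, equivalence fails for every full-support exchangeable prior with at least three agents (Proposition 1). For conditionally i.i.d. types, we find the limit of the set of OBIC reduced forms in large electorates. It contains points that strategy-proof rules cannot approach, unless the types are independent (Theorem 3).

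The sufficiency proof for Theorem 2 adapts the least squares argument of Gutmann, Kemperman, Reeds and Shepp (1991), which Gershkov et al. (2013) also use. Most of our work goes into necessity. We show that equivalence forces an exact covariance identity for each group, and then find all priors that satisfy these identities.

Section 2 sets up the model. Section 3 treats symmetric rules, and Section 4 treats groups. Sections 5 and 6 consider unanimity and large economies. Section 7 discusses earlier work. Appendix A contains the proofs omitted from the text.

## 2. The model

We start from the model of Lang and Mishra (2022). There are $n\ge2$ agents. The *type* of an agent is her preferred alternative, $a$ or $b$. Let $k$ denote the number of $a$-types.

**Exchangeable prior.** The prior is invariant under permutations of the agents. It is therefore determined by the distribution $B$ of $k$, or by the generating function $G(z)=\sum_kB(k)z^k$. Each agent has type $a$ with probability $\pi=E[k]/n$. We assume $0<\pi<1$.

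**Voting rule.** A symmetric voting rule is a map $q:\{0,\dots,n\}\to[0,1]$, which gives the probability of choosing $a$. Its reduced form lists the interim probability of $a$ for each type:
$$Q(a)=\frac{E[kq(k)]}{n\pi},\qquad Q(b)=\frac{E[(n-k)q(k)]}{n(1-\pi)}.$$
Two rules are *reduced form equivalent* if they have the same reduced form. Every type then has the same interim utility under both. Since
$$E[q]=\pi Q(a)+(1-\pi)Q(b),\qquad \operatorname{Cov}(k,q)=n\pi(1-\pi)\big(Q(a)-Q(b)\big),\tag{1}$$
two rules are equivalent exactly when they have the same $E[q]$ and $\operatorname{Cov}(k,q)$.

**Incentive constraints.** A rule is strategy-proof if and only if it is *monotone*, that is, nondecreasing in $k$. Define
$$I^a(q)=E\big[k\,(q(k)-q(k-1))\big],\qquad I^b(q)=E\big[(n-k)(q(k+1)-q(k))\big],$$
where terms with a zero coefficient are omitted. By reporting truthfully instead of lying, an $a$-type raises the probability of $a$ by $I^a(q)/(n\pi)$. A $b$-type raises the probability of $b$ by $I^b(q)/(n(1-\pi))$. So a rule is *OBIC* if and only if $I^a(q)\ge0$ and $I^b(q)\ge0$. Every monotone rule is OBIC.

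**Definition 1.** A prior has the **equivalence property** if every OBIC rule is reduced form equivalent to a monotone rule.

The functionals $I^a$, $I^b$ and $\operatorname{Cov}(k,\cdot)$ are defined and linear on all real functions $q$, and they vanish on constants. Any real function can be *rescaled* to a voting rule $\frac12+\delta q$ with $\delta>0$ small. Rescaling preserves monotonicity and the signs of these functionals.

## 3. Reduced form equivalence

Lang and Mishra (2022, Theorem 3) show that a rule is equivalent to a monotone rule if and only if $Q(a)\ge Q(b)$. With correlation, an OBIC rule can violate this inequality.

**Example 1.** Let $n=3$, let $B$ be uniform, and let $(q(0),\dots,q(3))=(\frac12,1,0,\frac12)$. Then $I^a(q)=I^b(q)=0$, so $q$ is OBIC. However, $Q(a)=\frac5{12}<\frac7{12}=Q(b)$. ∎

Suppose that a prior admits no such example. By (1) and rescaling, every real function with $I^a(q)\ge0$ and $I^b(q)\ge0$ has $\operatorname{Cov}(k,q)\ge0$. Farkas' lemma then gives $\alpha,\beta\ge0$ such that
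$$\operatorname{Cov}(k,q)=\alpha I^a(q)+\beta I^b(q)\qquad\text{for all } q.\tag{2}$$
The following priors turn out to be the only solutions of (2).

**Definition 2.** A prior is a **two-bloc prior** if, for some $h\in\{0,\dots,n\}$ and $p,p'\in[0,1]$,
$$G(z)=(1-p+pz)^h(1-p'+p'z)^{n-h}.$$
It is a **couples prior** if $n$ is even and, for some $d_0,d_1,d_2\ge0$ with sum one,
$$G(z)=(d_0+d_1z+d_2z^2)^{n/2}.$$

In the first case, a uniformly random set of $h$ agents forms one bloc and the other agents form the second. In the second case, the agents are paired uniformly at random, and a pair contains $j$ agents of type $a$ with probability $d_j$. An agent observes her type, but not her bloc or partner.

**Theorem 1.** *For symmetric rules and an exchangeable prior, the following are equivalent.*

1. *The prior has the equivalence property.*
2. *Identity (2) holds for some $\alpha,\beta\ge0$.*
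3. *The prior is a two-bloc prior or a couples prior.*

The theorem does not require full support. For intuition about the number of blocs, suppose that agent $i$ is independently an $a$-type with a hidden probability $p_i$. Let $\Delta_i$ be the expected change in $q$ when her vote moves from $b$ to $a$. Then
$$\operatorname{Cov}(k,q)=\sum_ip_i(1-p_i)\Delta_i,\qquad I^a(q)=\sum_ip_i\Delta_i,\qquad I^b(q)=\sum_i(1-p_i)\Delta_i.$$
Matching the terms in (2) asks the line $\alpha p+\beta(1-p)$ to meet the parabola $p(1-p)$ at every $p_i$. A line can do this at two points, but not at three.

**Corollary 1.** *Consider symmetric rules and exchangeable priors. If $n=2$, every prior has the equivalence property. If $n\ge3$, the priors that have it form a set of measure zero. If $n$ is odd, no prior with positively correlated types has it.*

*Proof.* For $n=2$, every prior is a couples prior. In general, Definition 2 gives finitely many two-parameter polynomial families in an $n$-dimensional simplex. For odd $n$, only two-bloc priors qualify. They satisfy $\operatorname{Var}(k)\le n\pi(1-\pi)$ by the concavity of $p(1-p)$, so the correlation between two agents is at most zero. ∎

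## 4. Reduced form equivalence with groups

Now partition the agents into publicly known groups $c=1,\dots,r$ of sizes $n_c\ge1$. The prior and the rules are invariant under permutations within each group. They are functions of the vector $k=(k_1,\dots,k_r)$ of numbers of $a$-types, which lies in $X=\prod_c\{0,\dots,n_c\}$. Throughout this section the prior has **full support**: $B(k)>0$ for all $k\in X$.

Define $\pi_c$, $Q_c(a)$ and $Q_c(b)$ as before, with $(k_c,n_c)$ in place of $(k,n)$. By (1), two rules have the same reduced form exactly when they have the same $E[q]$ and the same vector $\operatorname{Cov}(k,q)\in\mathbb R^r$.

A rule is strategy-proof if and only if it is monotone in every coordinate. With $e_c$ the $c$-th unit vector, it is OBIC if and only if, for every $c$,
$$I_c^a(q):=E\big[k_c(q(k)-q(k-e_c))\big]\ge0,\qquad I_c^b(q):=E\big[(n_c-k_c)(q(k+e_c)-q(k))\big]\ge0.$$
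Definition 1 applies without change. Write $m_c=E[k_c\mid k_{-c}]$.

**Definition 3.** Two groups of equal size have a **matched prior** if their members are paired by a uniformly random bijection, which the agents do not observe, and the types of the pairs are drawn independently from a common distribution on $\{a,b\}^2$.

**Theorem 2.** *Suppose the prior has full support, and the prior and the rules are symmetric within groups. The following are equivalent.*

1. *The prior has the equivalence property.*
2. *For every group $c$, the function $m_c$ is affine in $k_{-c}$, and there are $\alpha_c,\beta_c\ge0$ such that*
$$E[(k_c-m_c)\,q]=\alpha_cI_c^a(q)+\beta_cI_c^b(q)\qquad\text{for all }q.\tag{3}$$
3. *The groups can be partitioned into mutually independent components. Each component is one group with a two-bloc prior, one group with a couples prior, or two groups of equal size with a matched prior.*

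*When these conditions hold, a rule $q$ is reduced form equivalent to an OBIC rule, and hence to a monotone rule, if and only if*
$$E[(k_c-m_c)\,q]\ge0\qquad\text{for every }c.\tag{4}$$

Because $m_c$ is affine, (4) consists of $r$ linear inequalities in the reduced form.

The main difficulty is to show that statement 1 implies statement 2. With one group, the covariances of monotone functions form a half-line, and Farkas' lemma applies at once. With several groups, they form a cone whose facets are not known in advance. We use a fixed point argument to show that, under equivalence, this cone contains no line. We then show that it has exactly one facet for each group.

We add two remarks on the scope of Theorem 2.

- **Full support is needed.** Take three groups of size one, and let exactly one agent, chosen uniformly, be an $a$-type. Every rule agrees on the support with a monotone rule, so equivalence holds. Yet no agent is independent of the other two.

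- **Which objectives are affected.** A nonnegatively weighted sum of interim utilities equals a constant plus $E[(\theta+w\cdot k)q]$ for some $\theta$ and some $w\ge0$. A monotone rule maximizes it under any prior. Equivalence is the stronger statement that strategy-proofness costs nothing for *every* objective and side constraint written in reduced form. When it fails, the separating hyperplane theorem gives a linear objective for which an OBIC rule beats all strategy-proof rules.

### 4.1 Application: unrestricted voting rules

If every group has one member, symmetry restricts neither the prior nor the rules.

**Corollary 2.** *Allow all rules $q:\{a,b\}^n\to[0,1]$. A full-support prior has the equivalence property if and only if the agents can be partitioned into mutually independent sets of size one or two.*

*For such a prior, the reduced form of a rule is also the reduced form of an OBIC rule if and only if $Q_i(a)\ge Q_i(b)$ for every single agent $i$, and*
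$$Q_i(a)-Q_i(b)\ \ge\ \rho_i\,\big(Q_j(a)-Q_j(b)\big)$$
*for every agent $i$ with a partner $j$. Here $\rho_i=\Pr(k_j=1\mid k_i=1)-\Pr(k_j=1\mid k_i=0)$.*

*Proof.* Every distribution of one type is a two-bloc prior, and every joint distribution of two types is a matched prior. So the first claim follows from Theorem 2.

For a single agent, $m_i$ is constant. For partners $i$ and $j$, the function $m_i$ has slope $\operatorname{Cov}(k_i,k_j)/\operatorname{Var}(k_j)$ in $k_j$. By (1), condition (4) becomes
$$\operatorname{Var}(k_i)\big(Q_i(a)-Q_i(b)\big)\ge\operatorname{Cov}(k_i,k_j)\big(Q_j(a)-Q_j(b)\big).$$
Finally, $\rho_i=\operatorname{Cov}(k_i,k_j)/\operatorname{Var}(k_i)$. ∎

Under full support, therefore, the pattern of dependence decides the matter and its strength does not. Arbitrarily strong correlation within disjoint pairs preserves equivalence. Arbitrarily weak correlation of one agent with two others destroys it. In particular, for $n\ge3$ and unrestricted rules, a full-support exchangeable prior has the equivalence property only if it is independent.

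## 5. Unanimity constraints

We return to symmetric rules. A rule is *unanimous* if $q(0)=0$ and $q(n)=1$. Lang and Mishra (2022, Example 1) show that equivalence within the class of unanimous rules fails for three independent agents with $\pi=\frac12$. No full-support prior repairs this.

**Proposition 1.** *Let $n\ge3$, and let the prior be exchangeable with full support. Some symmetric unanimous OBIC rule is not reduced form equivalent to any symmetric unanimous monotone rule.*

*Proof.* Let $q_\varepsilon$ be the unanimous rule with $q_\varepsilon(k)=\frac12-\varepsilon k$ for $0<k<n$. The rule $q_0$ is monotone and nonconstant, so full support gives $I^a(q_0)>0$ and $I^b(q_0)>0$. Hence $q_\varepsilon$ is OBIC for small $\varepsilon>0$.

For a unanimous rule, the reduced form determines $E[q\mid 0<k<n]$ and $E[kq\mid0<k<n]$. It therefore determines $\operatorname{Cov}(k,q\mid0<k<n)$. This covariance is nonnegative for monotone rules. It is negative for $q_\varepsilon$, since $n\ge3$. ∎

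## 6. Large economies

Fix a distribution $\nu$ on $[0,1]$ with mean $\pi\in(0,1)$. A number $p$ is drawn from $\nu$. Given $p$, each agent is independently an $a$-type with probability $p$. By de Finetti's theorem, these are the priors that come from an infinite exchangeable sequence.

Let $\mathcal P_n$ be the set of reduced forms of symmetric rules with $n$ agents, and let $\mathcal O_n$ be the subset generated by OBIC rules. Since monotone rules have $Q(a)\ge Q(b)$, we measure the failure of equivalence by
$$\gamma_n=\max\{Q(b)-Q(a):Q\in\mathcal O_n\}.$$

For a continuously differentiable $f:[0,1]\to[0,1]$, put
$$\Phi(f)=\Big(\frac1\pi\int pf\,d\nu,\ \ \frac1{1-\pi}\int(1-p)f\,d\nu\Big).$$
Call $f$ *admissible* if $\int pf'\,d\nu\ge0$ and $\int(1-p)f'\,d\nu\ge0$. Let $\mathcal O$ be the closure of $\{\Phi(f):f\text{ admissible}\}$.

**Theorem 3.** *For symmetric rules and a fixed $\nu$, the following hold.*

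1. *$\mathcal O_n$ converges to $\mathcal O$ in the Hausdorff metric.*
2. *$\lim_n\gamma_n$ exists. It is zero if $\nu$ is a point mass, and positive otherwise.*
3. *If $\nu$ has an atom in $(0,1)$, then $\mathcal P_n$ also converges to $\mathcal O$.*

Part 2 says that any aggregate uncertainty leaves a lasting gap between the two incentive notions. Part 3 covers the familiar model with two states of the world and noisy types. There, OBIC places no restriction on the reduced form in the limit, while strategy-proofness still requires $Q(a)\ge Q(b)$.

In a footnote, Lang and Mishra (2022) conjecture that $Q(a)-Q(b)$ tends to zero for all rules under these priors. By part 2, this fails for every $\nu$ that is not a point mass, even among OBIC rules.

## 7. Relation to the literature

Our model, and the description of the strategy-proof reduced forms in it, come from Lang and Mishra (2022). Their work belongs to the reduced form literature that follows Border (1991). Their equivalence corollary for independent priors is, as they note, a case of the theorem of Gershkov et al. (2013). The independent cases of our sufficiency results are thus known. To our knowledge, the correlated cases and the converses are new.

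Recent work examines other limits of the equivalence. Yang and Yang (2025) study the extreme points of monotone functions and of their marginals. Whitmeyer (2026) characterizes the finite utility domains on which equivalence holds in every environment with transfers and independent priors. We fix the utility domain and characterize the priors.

With correlated types and transfers, Crémer and McLean (1988) and Kushnir (2015) use payments to adjust interim utilities while keeping dominant strategies. Voting rules lack this instrument. Without transfers, Schmitz and Tröger (2012) show that correlation can make preference intensities useful in binary voting. Azrieli, Jain and Kim (2025) find that intensities can also help anonymous rules when agents are independent but heterogeneous. Our types carry no intensities, and our classification does not cover those models.

Bhargava, Majumdar and Sen (2015) and Halpern, Li and Procaccia (2023) ask which voting rules are incentive compatible under classes of correlated beliefs. Kattwinkel, Niemeyer, Preusser and Winter (2026) describe how correlation shrinks the set of incentive compatible mechanisms for two agents with known, opposed preferences. These papers concern the rules themselves, while we compare sets of reduced forms.

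Equation (2) is a covariance identity of the kind used in Stein's method. Afendras, Papadatos and Papathanasiou (2011) study such identities for the Pearson and Ord families. Translating them into differential equations for generating functions, as we do in Lemma 1, is a standard device; see Upadhye, Čekanavičius and Vellaisamy (2017).

## Appendix A. Missing proofs

Theorems 1 and 2 both use the following lemma.

**Lemma 1.** *Let $n\ge1$, and let $k$ take values in $\{0,\dots,n\}$ with generating function $G$ and mean $m\in(0,n)$. For $\alpha,\beta\ge0$, put $D(z)=\alpha+(1-\alpha-\beta)z+\beta z^2$.*

*(i) Identity (2) holds if and only if*
$$D(z)G'(z)=\big(m+n\beta(z-1)\big)G(z).\tag{5}$$

*(ii) If (5) holds, then every complex root of $G$ is a root of $D$, and $G$ has one of the two forms in Definition 2.*

*(iii) A two-bloc $G$ satisfies (5) with $\alpha=(1-p)(1-p')$ and $\beta=pp'$, whatever the value of $h$. A couples $G$ satisfies (5) with $\alpha=d_0$ and $\beta=d_2$.*

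*Proof.* (i) The functions $q(k)=z^k$ with $z>0$ span all functions on $\{0,\dots,n\}$. For them,
$$\operatorname{Cov}(k,q)=zG'-mG,\qquad I^a(q)=(z-1)G',\qquad I^b(q)=(z-1)(nG-zG').$$
Substituting these in (2) and collecting terms gives (5).

(ii) By (5), $G'/G=(m+n\beta(z-1))/D$. Every root of $G$ is a pole of $G'/G$, so it is a root of $D$. Since $G$ is positive on $(0,\infty)$, each real root $\zeta$ satisfies $\zeta\le0$. Such a root gives the factor
$$\frac{z-\zeta}{1-\zeta}=1-p+pz,\qquad p=\frac1{1-\zeta}\in(0,1].$$

Suppose $\beta=0$. Then $D$ has at most one root, and that root is real. So $G=(1-p+pz)^h$ with $h\le n$. This is the two-bloc form with $p'=0$.

Suppose $\beta>0$. The leading coefficients in (5) give $\beta\deg G=n\beta$, so $\deg G=n$. If all roots of $G$ are real, at most two are distinct, and $G$ has the two-bloc form.

Otherwise, the roots of $D$ are a nonreal conjugate pair, and they have equal multiplicities in $G$. As $G(1)=D(1)=1$, it follows that $n$ is even and $G=D^{n/2}$. Here $\alpha=D(0)>0$. The coefficient of $z$ in $G$ is $\frac n2\alpha^{n/2-1}(1-\alpha-\beta)$, so $1-\alpha-\beta\ge0$. Thus $G$ has the couples form.

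(iii) In the two-bloc case, $D=(1-p+pz)(1-p'+p'z)$, and
$$DG'/G=hp(1-p'+p'z)+(n-h)p'(1-p+pz)=m+npp'(z-1).$$
In the couples case, $G=D^{n/2}$, and $DG'/G=\frac n2D'=m+n\beta(z-1)$. ∎

### A.1 Proof of Theorem 1

Statements 2 and 3 are equivalent by Lemma 1.

$1\Rightarrow2$. Monotone rules have $\operatorname{Cov}(k,q)\ge0$. Under equivalence, OBIC rules do too. Rescaling and Farkas' lemma give (2).

$2\Rightarrow1$. By (2), an OBIC rule $q$ has $\operatorname{Cov}(k,q)\ge0$. The conclusion now follows from Theorem 3 of Lang and Mishra (2022). We give a short direct argument, which makes clear that full support is not needed.

Choose a monotone rule $q^+$ with $E[q^+]=E[q]$ that equals $0$ below some integer $j$ and $1$ above $j$. Then $(k-j)(q^+-q)\ge0$ at every $k$, so
$$\operatorname{Cov}(k,q^+)\ge\operatorname{Cov}(k,q)\ge0.$$
Hence some mixture of $q^+$ and the constant rule $E[q]$ has the same mean and covariance as $q$. This mixture is monotone. ∎

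### A.2 Proof of Theorem 2

We repeatedly use the following consequence of full support.

(F) If a monotone function $q$ depends on $k_c$, then $I_c^a(q)>0$ and $I_c^b(q)>0$. If it does not, both are zero.

**$2\Rightarrow1$, and the last claim.** By (3), every OBIC rule satisfies (4). Since $m_c$ is affine, (4) depends only on the reduced form. So it is enough to show that a rule $q$ satisfying (4) is equivalent to a monotone rule.

Among the rules equivalent to $q$, let $q^*$ minimize the expected square. All constraints of this convex program are affine, so Lagrange multipliers exist. By full support, there are therefore $\theta\in\mathbb R$ and $w\in\mathbb R^r$ such that
$$q^*(k)=\min\{1,\max\{0,\theta+w\cdot k\}\}\qquad\text{for all }k\in X.$$

If $w_c\ge0$, then $q^*$ is nondecreasing in $k_c$. If $w_c<0$, then $q^*$ is nonincreasing in $k_c$. In that case $\operatorname{Cov}(k_c,q^*\mid k_{-c})\le0$, with equality only if $q^*(\cdot,k_{-c})$ is constant. But
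$$E\big[\operatorname{Cov}(k_c,q^*\mid k_{-c})\big]=E[(k_c-m_c)q^*]=E[(k_c-m_c)q]\ge0.$$
So $q^*$ does not depend on $k_c$. Thus $q^*$ is monotone.

**$1\Rightarrow2$.** The argument has two steps.

**Step 1.** *There is $w\in\mathbb R^r$ such that $\operatorname{Cov}(w\cdot k,q)<0$ for every nonconstant monotone function $q$.*

Fix $x\in(0,1)$ that is not the probability of any subset of $X$. Let $M$ be the polytope of monotone rules with mean $x$. For $w\in\mathbb R^r$, let $M(w)$ be the set of maximizers of $E[(w\cdot k)q]$ over $M$. Define
$$U_c=\{w:\text{no rule in }M(w)\text{ depends on }k_c\}.$$
Since $M$ has finitely many vertices, $M(w')\subseteq M(w)$ for all $w'$ near $w$. So each $U_c$ is open. We prove two facts about these sets, and deduce that they have a common point.

*(a) If $w$ has a negative coordinate, then $w\in\bigcup_cU_c$.*

Suppose not. For each coordinate, choose a rule in $M(w)$ that depends on it. These rules are monotone, so their average $q\in M(w)$ depends on every coordinate. By (F), all OBIC constraints are slack at $q$.

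Take $c$ with $w_c<0$, and take $k$ with $q(k)<q(k+e_c)$. Raise $q(k)$ by $\delta/B(k)$, and lower $q(k+e_c)$ by $\delta/B(k+e_c)$. For small $\delta>0$, the result is an OBIC rule with mean $x$. Its objective value exceeds that of $q$ by $-\delta w_c>0$. By the equivalence property, some rule in $M$ attains this higher value. This contradicts $q\in M(w)$.

*(b) If $w\ge0$ and $w_c>0$, then $w$ is outside the closure of $U_c$.*

There is a rule with mean $x$ that equals $0$ where $w\cdot k<\theta$, equals $1$ where $w\cdot k>\theta$, and is constant where $w\cdot k=\theta$, for a suitable $\theta$. It is monotone, and it maximizes $(w\cdot k-\theta)q(k)$ at every $k$. By full support, every $q\in M(w)$ agrees with it off the set $\{w\cdot k=\theta\}$.

By the choice of $x$, such a $q$ takes a value in $(0,1)$ at some $k$. This point must satisfy $w\cdot k=\theta$. One of $k\pm e_c$ lies in $X$, and there $q$ equals $0$ or $1$. So every rule in $M(w)$ depends on $k_c$. The same holds for $M(w')\subseteq M(w)$ when $w'$ is near $w$. This proves (b).

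Now let $\Delta=\{y\in\mathbb R^r:y\ge0,\ \sum_cy_c=1\}$, and let $\mathbf 1=(1,\dots,1)$. By (b), the compact set $\{y\in\Delta:y_c\ge1/r\}$ is disjoint from the closure of $U_c$. Hence there is $\varepsilon>0$ such that
$$y-\varepsilon\mathbf 1\notin U_c\qquad\text{for all }c\text{ and all }y\in\Delta\text{ with }y_c\ge1/r.\tag{6}$$
For $y\in\Delta$, put
$$w(y)=y-\big(\varepsilon+\min_dy_d\big)\mathbf 1,\qquad \varphi_c(y)=\operatorname{dist}\big(w(y),\mathbb R^r\setminus U_c\big).$$
The function $\varphi_c$ is continuous, and it is positive exactly when $w(y)\in U_c$. The smallest coordinate of $w(y)$ is $-\varepsilon$, so (a) gives $\sum_c\varphi_c(y)>0$. By Brouwer's theorem, there is $y\in\Delta$ with
$$y_c=\frac{\varphi_c(y)}{\sum_d\varphi_d(y)}\qquad\text{for every }c.$$

Suppose $\min_dy_d=0$. Then $w(y)=y-\varepsilon\mathbf 1$. Some coordinate has $y_c\ge1/r$, and (6) gives $\varphi_c(y)=0$. This forces $y_c=0$, a contradiction.

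So all coordinates of $y$ are positive, and $w=w(y)$ lies in every $U_c$. This means that $M(w)$ contains only the constant rule $x$. If $q$ is a nonconstant monotone function, then $x+\delta(q-E[q])$ lies in $M\setminus M(w)$ for small $\delta>0$. Therefore $\operatorname{Cov}(w\cdot k,q)<0$.

**Step 2.** *Statement 2 holds.*

Consider the polyhedral cone
$$C=\{\operatorname{Cov}(k,q):\ q:X\to\mathbb R\text{ monotone}\}\subseteq\mathbb R^r.$$
By Step 1, it contains no line. It has dimension $r$, because it contains the columns of the covariance matrix of $k$, which is nonsingular by full support.

For a nonempty face $F$ of $C$, let $S(F)=\{c:\operatorname{Cov}(k,k_c)\in F\}$. Choose $u\in\mathbb R^r$ such that $u\cdot v\ge0$ for $v\in C$, with equality exactly on $F$. By the equivalence property and rescaling, every real function satisfying all the OBIC inequalities has its covariance vector in $C$. Farkas' lemma gives multipliers $\alpha_c,\beta_c\ge0$, depending on $u$, such that
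$$\operatorname{Cov}(u\cdot k,q)=\sum_c\big(\alpha_cI_c^a(q)+\beta_cI_c^b(q)\big)\qquad\text{for all }q.\tag{7}$$
Taking $q=k_c$ shows that $c\in S(F)$ if and only if $\alpha_c=\beta_c=0$. Then (F) and (7) give
$$F=\{\operatorname{Cov}(k,q):\ q\text{ is monotone and depends only on coordinates in }S(F)\}.$$
Hence the map $F\mapsto S(F)$ is injective. By its definition, it also preserves inclusion.

Since $C$ has dimension $r$ and contains no line, every facet is the term $F_{r-1}$ of a chain of faces
$$\{0\}=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_r=C.$$
The sets $S(F_j)$ form a strictly increasing chain of $r+1$ subsets of $\{1,\dots,r\}$. So $|S(F_{r-1})|=r-1$.

Moreover, $C$ has at least $r$ facets, since a cone cut out by fewer than $r$ inequalities contains a line. Distinct facets have distinct sets $S(F)$. It follows that for each $c$ there is a facet with $S(F)=\{1,\dots,r\}\setminus\{c\}$. For this facet, (7) reads
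$$\operatorname{Cov}(u\cdot k,q)=\alpha_cI_c^a(q)+\beta_cI_c^b(q),\qquad\alpha_c+\beta_c>0.\tag{8}$$

The right side vanishes for every function $q$ of $k_{-c}$. So $E[u\cdot k\mid k_{-c}]=E[u\cdot k]$, and therefore
$$u\cdot k-E[u\cdot k]=u_c(k_c-m_c).\tag{9}$$
Taking $q=k_c$ in (8) now gives $u_c\,E[\operatorname{Var}(k_c\mid k_{-c})]>0$, so $u_c>0$. Equation (9) then shows that $m_c$ is affine. Dividing (8) by $u_c$ gives (3).

**$2\Rightarrow3$.** Apply (3) to functions that vanish except at one value of $k_{-c}$. By Lemma 1(i), every conditional generating function of $k_c$ given $k_{-c}$ satisfies (5). Here $n=n_c$ and $m=m_c(k_{-c})$, and the polynomial $D=D_c$ does not depend on $k_{-c}$.

For $c\ne d$, say that $c$ is *linked* to $d$ if the conditional distribution of $k_c$ given $k_{-c}$ varies with $k_d$. This happens exactly when
$$B(k)B(k+e_c+e_d)\ne B(k+e_c)B(k+e_d)\qquad\text{for some }k.$$
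So the relation is symmetric. Mixed differences of $\log B$ vanish between unlinked coordinates. Hence $B$ is a product over the connected components of this relation, and the components are mutually independent.

A group with no link has a two-bloc or couples prior by Lemma 1(ii).

Now let $c$ have a link. Its conditional generating functions are not all equal. Each is a real polynomial of degree $n_c$, is positive on $[0,\infty)$, equals $1$ at $z=1$, and has its roots among those of $D_c$. These polynomials would coincide if the roots of $D_c$ were nonreal, or if only one root of $D_c$ ever occurred. So $D_c$ has two distinct negative roots.

Consequently, there are fixed $p\ne p'$ in $(0,1)$ such that the conditional generating function is
$$(1-p+pz)^{h}(1-p'+p'z)^{n_c-h},\qquad h=\frac{m_c(k_{-c})-n_cp'}{p-p'}.$$
The function $h$ is affine in $k_{-c}$ and takes values in $\{0,\dots,n_c\}$. Its slopes $s_{cd}$ are therefore integers. Comparing its largest and smallest values gives
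$$\sum_{d\ne c}|s_{cd}|\,n_d\le n_c.\tag{10}$$

We have $s_{cd}\ne0$ exactly when $c$ is linked to $d$. In that case (10) gives $n_d\le n_c$, and symmetry gives $n_c\le n_d$. Then (10) shows that $d$ is the only link of $c$, and that $|s_{cd}|=1$. Likewise, $c$ is the only link of $d$. So $\{c,d\}$ is a component, and both groups have the same size $N$. Also, $h=k_d$ or $h=N-k_d$. Exchanging $p$ and $p'$ if necessary, we may assume $h=k_d$.

It remains to find the distribution of $k_d$. The same reasoning applied to $d$ shows that, given $k_c=0$, the count $k_d$ is binomial with $N$ trials and some probability $\sigma\in(0,1)$. By Bayes' rule,
$$\Pr(k_d=j)=\Pr(k_c=0)\,\frac{\Pr(k_d=j\mid k_c=0)}{\Pr(k_c=0\mid k_d=j)}\ \propto\ \binom Nj\Big(\frac{\sigma}{1-p}\Big)^j\Big(\frac{1-\sigma}{1-p'}\Big)^{N-j}.$$
So $k_d$ is binomial. We can thus generate $(k_c,k_d)$ from $N$ i.i.d. pairs. In each pair, first draw the type of the member of $d$. Then give her partner type $a$ with probability $p$ if she has type $a$, and with probability $p'$ otherwise. This is a matched prior.

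**$3\Rightarrow2$.** If a group is a component by itself, then $m_c$ is constant. Apply Lemma 1(i) and (iii) conditionally on $k_{-c}$, and take expectations. This gives (3).

Suppose $c$ is matched with $d$. Given $k_{-c}$, the count $k_c$ has a two-bloc distribution with $h=k_d$ and fixed $p,p'$. So $m_c=pk_d+p'(n_c-k_d)$ is affine. The coefficients in Lemma 1(iii) do not depend on $h$, so taking expectations again gives (3). ∎

### A.3 Proof of Theorem 3

**Part 1.** For a rule $q$ with $n$ agents, define
$$f_q(p)=E[q(k)\mid p]=\sum_k\binom nkp^k(1-p)^{n-k}q(k).$$
Its derivative is
$$f_q'(p)=n\sum_{j=0}^{n-1}\binom{n-1}{j}p^j(1-p)^{n-1-j}\big(q(j+1)-q(j)\big).$$
Multiplying by $p$ or by $1-p$ and integrating gives
$$I^a(q)=\int pf_q'\,d\nu,\qquad I^b(q)=\int(1-p)f_q'\,d\nu.$$
So $q$ is OBIC exactly when $f_q$ is admissible. Since $E|k/n-p|\le1/(2\sqrt n)$, we also have
$$\|Q-\Phi(f_q)\|_\infty\le\frac{1}{2\sqrt n\,\min\{\pi,1-\pi\}}.\tag{11}$$
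Hence every point of $\mathcal O_n$ is within this distance of $\mathcal O$.

Conversely, let $f$ be admissible, and put $g(p)=(1-\delta)f(p)+\delta p$ with $0<\delta<1$. Both admissibility inequalities are strict for $g$. Let $q_n(k)=g(k/n)$. By the mean value theorem, the uniform continuity of $g'$, and $E|k/n-p|\to0$,
$$I^a(q_n)\to\int pg'\,d\nu>0,\qquad I^b(q_n)\to\int(1-p)g'\,d\nu>0.$$
So $q_n$ is OBIC for all large $n$. Its reduced form tends to $\Phi(g)$, which is within $\delta$ of $\Phi(f)$.

Thus $\operatorname{dist}(Q,\mathcal O_n)\to0$ for every $Q\in\mathcal O$. The convergence is uniform, because $\mathcal O$ is compact and distance functions are $1$-Lipschitz.

**Part 2.** By part 1, $\gamma_n$ converges to
$$\gamma=\sup_{f\text{ admissible}}\ \frac{1}{\pi(1-\pi)}\int(\pi-p)f\,d\nu\ \ge0.$$
If $\nu$ is a point mass, then $\gamma=0$.

Conversely, suppose $\gamma=0$. By rescaling, every real $C^1$ function satisfying the two admissibility inequalities has $\int(p-\pi)f\,d\nu\ge0$. Only three linear functionals are involved, so Farkas' lemma applies after taking the quotient by their common kernel. It gives an affine function $\tau(p)=\alpha p+\beta(1-p)$ such that
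$$\int(p-\pi)f\,d\nu=\int\tau f'\,d\nu\qquad\text{for all }f\in C^1[0,1].\tag{12}$$

Take $f(p)=e^{sp}$ with $s\ne0$. Since $|p-\pi|\le1$,
$$\left|\frac{\int\tau(p)e^{sp}\,d\nu}{\int e^{sp}\,d\nu}\right|\le\frac1{|s|}.$$
As $s\to+\infty$, the ratio tends to the value of $\tau$ at the largest point of the support of $\nu$. As $s\to-\infty$, it tends to the value at the smallest point. So $\tau$ vanishes at both points.

If $\nu$ is not a point mass, these points differ, and $\tau\equiv0$. Taking $f(p)=p$ in (12) then shows that $\nu$ has variance zero, a contradiction.

**Part 3.** Let $p_0\in(0,1)$ be an atom of $\nu$, and let $\psi_s(p)=1/(1+e^{-s(p-p_0)})$ for $s>0$. This function is increasing, and $\psi_s'(p_0)=s/4$. So $\int p\psi_s'\,d\nu$ and $\int(1-p)\psi_s'\,d\nu$ both tend to infinity with $s$.

For any $C^1$ function $f:[0,1]\to[0,1]$ and any $\delta\in(0,1)$, the function $(1-\delta)f+\delta\psi_s$ is therefore admissible for large $s$. It is uniformly within $\delta$ of $f$. Hence $\Phi(f)\in\mathcal O$.

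Now (11), which holds for every rule, shows that $\mathcal P_n$ lies within a vanishing distance of $\mathcal O$. Since $\mathcal P_n\supseteq\mathcal O_n$, part 1 completes the proof. ∎
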